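# An Averaged Canonical Dual Approach for Quadratic Programs with a Gaussian Hessian over a Ball and an Arbitrary Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article concerns the minimization of a quadratic function over the unit ball of $\mathbb R^n$ intersected with an arbitrary polyhedron. The Hessian is a fixed positive semidefinite matrix plus a matrix from the Gaussian orthogonal ensemble (GOE). We introduce an averaged canonical dual problem, in which the Gaussian matrix is replaced by a Gaussian linear term. Suppose it has a maximizer of order at least $\sqrt n$. Then it gives the expected optimal value up to $o(\sqrt n)$ if and only if a scalar stability defect tends to zero. In that case a sequence of convex subproblems finds a point with the same expected accuracy.

For a purely Gaussian Hessian and any polyhedron meeting the open ball, we compute the expected value of the ordinary canonical dual up to $O(n^{2/5})$ and characterize when its expected gap is $o(\sqrt n)$. We also prove that the minimum of a GOE form over the unit vectors of any nonzero closed convex cone has expectation $-2\sqrt\delta+O(\delta^{2/5})$, where $\delta$ is the statistical dimension of the cone.

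**Keywords:** quadratic programming, canonical duality, duality gap, random matrices, statistical dimension

## §1 Introduction

Consider the quadratic program $(\mathcal P)$:

$$\begin{aligned}\nu=\quad\min\quad&P(x)=\tfrac12x^TQx+f^Tx\\ s.t.\quad&\|x\|^2\le1,\\&Ax\le b.\end{aligned}\tag{1-1}$$

Here $x\in\mathbb R^n$, $Q$ is symmetric, and $A$ may have any number of rows. Write $\Omega=\{x\mid Ax\le b\}$. The feasible set $K=\{x\in\Omega\mid\|x\|\le1\}$ is taken to be nonempty.

The problem contains nonconvex quadratic programming over a polytope, so it is NP-hard [2]. Wang [1] treated it, with a general quadratic constraint, by Gao's canonical duality theory [3]. The canonical dual value $\nu^d$ is the supremum of

$$P^d(\lambda,\sigma)=-\tfrac12(f+A^T\sigma)^T(Q+\lambda I)^{-1}(f+A^T\sigma)-\tfrac\lambda2-b^T\sigma\tag{1-2}$$

over $\sigma\ge0$ and $\lambda\ge0$ with $Q+\lambda I\succ0$. Wang gave sufficient conditions for $\nu^d=\nu$ and asked for a precise analysis of the instances with a gap.

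Later work gave further conditions for exactness [4][5][6], and polynomial algorithms for polyhedra with few faces meeting the ball [7]. The boundarification technique of [1] and the dimension conditions of [4][5] need a lowest eigenvector of $Q$ in the kernel of $A$. For $A\ne0$, almost no $Q$ has one. So these conditions do not describe a typical objective.

We study typical objectives and keep the constraints arbitrary. Throughout,

$$Q=Q_0+W,\qquad Q_0\succeq0,\qquad W=(Z+Z^T)/\sqrt2,\tag{1-3}$$

where $Z$ has independent standard normal entries and $Q_0,f,A,b$ are deterministic. Other noise levels are obtained by scaling the objective. The spectrum of $W$ fills approximately $[-2\sqrt n,2\sqrt n]$, so $\sqrt n$ is the natural scale of the nonconvexity.

Some special constraint sets are well understood. Fyodorov and Le Doussal [8] treated the ball alone. Montanari and Richard [9] solved the case of the nonnegative orthant, by Gaussian comparison and approximate message passing. The natural semidefinite relaxation has a gap there [10]. For general convex cones, Deshpande, Montanari and Richard [11] related the estimation error in a spiked model to the statistical dimension. Gaussian comparison is also known to be tight for convex–concave problems [12], but $(\mathcal P)$ is not of that kind.

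Our results are as follows.

1. We form an *averaged* canonical dual problem. If it has a maximizer $\bar\lambda\ge c\sqrt n$, it is exact up to $o(\sqrt n)$ precisely when a stability defect $\Gamma$ tends to zero. If $\Gamma=0$, then $O(n^{1/10}\ln n)$ convex subproblems give a feasible point with expected error $O(n^{2/5})$ (Theorem 5.1).
2. For $Q_0=0$ and $f=0$, every nonzero closed convex cone is stable. Its optimal value is determined by its statistical dimension, with an error independent of $n$ (Theorem 5.2).
3. For $Q_0=0$, any $f$, and any polyhedron meeting the open ball, we compute $\mathbb E\nu^d$ up to $O(n^{2/5})$ and characterize when $\mathbb E(\nu-\nu^d)=o(\sqrt n)$ (Theorem 5.3).

In particular, many instances have a duality gap of order $\sqrt n$ and can still be solved up to a lower-order error.

Several ideas come from spin glass theory. Our iteration is a form of message passing and uses Bolthausen's conditioning technique [13]; see [14] for nonseparable maps and [15] for finite-sample decompositions. Its anchoring step is borrowed from Halpern [16]. The stability condition is a version of that of de Almeida and Thouless [17], and the proof of its necessity follows the strategy of Guerra [18] and Toninelli [19]. To our knowledge, the two-sided bounds for arbitrary constraint sets, the theorem for all cones, and the formula for $\nu^d$ are new.

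Section 2 forms the averaged dual, and Section 3 proves lower bounds for $\mathbb E\nu$. Section 4 gives the computational method. The main theorems are in Section 5, followed by examples in Section 6 and conclusions in Section 7.

## §2 The Averaged Canonical Dual Problem

The letter $C$ denotes absolute constants. In statements that do not involve $A,b,\sigma$ or $\nu^d$, the set $\Omega$ may be any closed convex set. We write $g,g'$ for independent standard Gaussian vectors, and $g^\rho=\rho g+\sqrt{1-\rho^2}\,g'$. We use three standard facts.

**(G1)** [20] We have $\operatorname{Var}\phi(g)\le\mathbb E\|\nabla\phi(g)\|^2$. If $\phi$ is $L$-Lipschitz, then $\ln\mathbb Ee^{a(\phi-\mathbb E\phi)}\le a^2L^2/2$. Hence $N$ such functions satisfy $\mathbb E\max_i|\phi_i-\mathbb E\phi_i|\le L\sqrt{2\ln 2N}$. The expected maximum $m_N$ of $N$ independent standard normals is at least $\sqrt{2\ln N}-C$.

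**(G2)** (Sudakov–Fernique, [21, Theorem 2.2.3]) Let $Y,Y'$ be bounded continuous Gaussian processes with equal means. If $\mathbb E(Y_i-Y_j)^2\le\mathbb E(Y'_i-Y'_j)^2$ for all $i,j$, then $\mathbb E\inf Y\ge\mathbb E\inf Y'$.

**(G3)** [22] If $\phi_1,\phi_2$ and their gradients are square integrable, then $\operatorname{Cov}(\phi_1(g),\phi_2(g))=\int_0^1\mathbb E\,\nabla\phi_1(g)^T\nabla\phi_2(g^\rho)\,d\rho$.

Put $F(x)=\frac12x^TQ_0x+f^Tx$. For $h\in\mathbb R^n$, consider the convex problem

$$V(h)=\min_{x\in K}\,F(x)+h^Tx,\tag{2-4}$$

and let $x(h)$ be a minimizer chosen by a fixed measurable rule. Define the *averaged value* and the Gaussian width by

$$\nu^a=\mathbb EV(g),\qquad w=\mathbb E\max_{x\in K}g^Tx\le\sqrt n.$$

For $\lambda>0$, the Lagrangian of (2-4) is $F(x)+h^Tx+\frac\lambda2(\|x\|^2-1)$. Denote its minimum and minimizer over $\Omega$ by $V_\lambda(h)$ and $x_\lambda(h)$. Denote those over $K$ by $U_\lambda(h)$ and $y_\lambda(h)$.

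By convex duality, $V_\lambda(h)$ is the maximum of (1-2) over $\sigma\ge0$ for the data $(Q_0,f+h)$. The *averaged canonical dual problem* is

$$\sup_{\lambda>0}\ \bar P^d(\lambda),\qquad\bar P^d(\lambda)=\mathbb EV_\lambda(g).\tag{2-5}$$

This function of one variable is concave, with supergradient $\frac12(\mathbb E\|x_\lambda(g)\|^2-1)$. We say that the **interior condition** holds if

$$\mathbb E\|x_{\bar\lambda}(g)\|^2=1\quad\text{for some }\bar\lambda>0.\tag{2-6}$$

Then $\bar\lambda$ solves (2-5). This is the averaged form of the interior case in [1].

**Lemma 2.1.** *Let $\lambda>0$.*

*(i) The maps $x_\lambda$ and $y_\lambda$ are the gradients of $V_\lambda$ and $U_\lambda$. Both are $1/\lambda$-Lipschitz, and*
$$\lambda\|x_\lambda(h)-x_\lambda(h')\|^2\le-(h-h')^T(x_\lambda(h)-x_\lambda(h')).$$

*(ii) At every $h$, we have $\|y_\lambda\|=\min\{1,\|x_\lambda\|\}$ and $\|y_\lambda-x_\lambda\|^2\le(\|x_\lambda\|^2-1)_+$.*

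*(iii) At every $h$, we have $\|x(h)-y_\lambda\|^2\le1-\|y_\lambda\|^2$ and $V-U_\lambda\le\frac\lambda2(1-\|y_\lambda\|^2)$.*

**Proof** The inequality in (i), and its analogue for $y_\lambda$, follow by adding the optimality conditions at $h$ and $h'$. The minimizers are therefore continuous supergradients of concave functions, hence gradients.

In (ii), only the case $\|x_\lambda\|>1$ needs proof. Then $\|y_\lambda\|=1$, since otherwise $y_\lambda$ would minimize over $\Omega$. Moving from $y_\lambda$ towards $x_\lambda$ decreases the Lagrangian, so it must leave the ball at once. Thus $y_\lambda^T(x_\lambda-y_\lambda)\ge0$, which gives $\|x_\lambda\|^2\ge1+\|x_\lambda-y_\lambda\|^2$.

For (iii), note that $V(h)\le F(y_\lambda)+h^Ty_\lambda$, which is the second claim. Together with strong convexity of the Lagrangian, it gives $\|x(h)-y_\lambda\|^2\le\|x(h)\|^2-\|y_\lambda\|^2$. □

We measure how the solution responds to a change of the linear term by

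$$\psi_\lambda(\rho)=\mathbb E\,x_\lambda(g)^Tx_\lambda(g^\rho),\qquad\Gamma_\lambda=\max_{0\le\rho\le1}\,[\rho-\psi_\lambda(\rho)].\tag{2-7}$$

Define $\tilde\psi_\lambda$ in the same way from $y_\lambda$. Also put

$$\varepsilon_\lambda=1-\psi_\lambda(1),\qquad\chi_\lambda=-\mathbb E\,g^Tx_\lambda(g).$$

Under (2-6), we call $\Gamma=\Gamma_{\bar\lambda}\in[0,1]$ the **stability defect**. Thus $\Gamma=0$ means that two solutions are always at least as correlated as the linear terms that produced them.

**Lemma 2.2.** *Suppose $\varepsilon_\lambda\ge0$.*

*(i) The function $\psi_\lambda$ is nonnegative, nondecreasing and convex on $[0,1]$. Moreover $\psi_\lambda(\rho)\ge\rho-\Gamma_\lambda$ on $[-1,1]$.*

*(ii) We have $\chi_\lambda\le n/\lambda$. If $\chi_\lambda\le\lambda$, then $\Gamma_\lambda=\varepsilon_\lambda$.*

*(iii) We have $\operatorname{Var}\|x_\lambda(g)\|^2\le4/\lambda^2$, $\ 1-\tilde\psi_\lambda(1)\le\varepsilon_\lambda+1/\lambda$, and $|\tilde\psi_\lambda-\psi_\lambda|\le2\lambda^{-1/2}$.*

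**Proof** The Hermite expansion gives $\psi_\lambda(\rho)=\sum_kc_k\rho^k$ with $c_k\ge0$ and $\sum_kc_k\le1$. Since $\rho^k\ge\rho$ on $[-1,0]$, (i) follows.

By Lemma 2.1(i), $\chi_\lambda=-\mathbb E\,g^T(x_\lambda(g)-x_\lambda(0))\le n/\lambda$. Taking expectations in the same lemma with $h=g$ and $h'=g^\rho$ gives
$$\lambda[\psi_\lambda(1)-\psi_\lambda(\rho)]\le(1-\rho)\chi_\lambda.$$
This proves (ii).

The gradient of $\|x_\lambda\|^2$ has norm at most $2\|x_\lambda\|/\lambda$, so (G1) gives the variance bound. Hence the positive and negative parts of $\|x_\lambda(g)\|^2-\psi_\lambda(1)$ each have mean at most $1/\lambda$. Lemma 2.1(ii) now gives the second bound in (iii), and also $\mathbb E\|y_\lambda-x_\lambda\|^2\le1/\lambda$. The third bound follows by Cauchy–Schwarz. □

The next lemma shows that (2-5) computes $\nu^a$.

**Lemma 2.3.** *Under the interior condition, $\bar P^d(\bar\lambda)\le\nu^a\le\bar P^d(\bar\lambda)+2\sqrt{n/\bar\lambda}+4$.*

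**Proof** The left inequality holds because $V_\lambda\le V$.

Write $X=x_{\bar\lambda}(g)$, $\bar X=\mathbb EX\in K$, and $v=1-\|\bar X\|^2=\mathbb E\|X-\bar X\|^2$. Then $\chi_{\bar\lambda}\le\sqrt{nv}$. The variable
$$J=F(X)+g^TX=V_{\bar\lambda}(g)-\tfrac{\bar\lambda}2(\|X\|^2-1)$$
has mean $\bar P^d(\bar\lambda)$. Its standard deviation is at most $2$, by (G1) and Lemma 2.2(iii).

Let $\theta=\min\{1,4/(\bar\lambda v)\}$. With probability at least $3/4$, we have $\|X\|^2\le1+4/\bar\lambda$. On this event $(1-\theta)X+\theta\bar X\in K$, so
$$V(g)-(1-\theta)J-\theta\,[F(\bar X)+g^T\bar X]\le0.$$
The left side has standard deviation at most $3$. Its mean is therefore at most $3/\sqrt{3/4}<4$.

Finally, $F(\bar X)\le\mathbb EF(X)=\mathbb EJ+\chi_{\bar\lambda}$, and $\theta\chi_{\bar\lambda}\le\sqrt{\theta nv}\le2\sqrt{n/\bar\lambda}$. □

## §3 Primal-Dual Relationship

The value $\nu$ is a $1$-Lipschitz function of $Z$. By (G1), its fluctuations are $O(1)$, so it suffices to study its mean.

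Fix $t\in[0,1]$ and an integer $N\ge1$. Let $z^0,\dots,z^N$ be independent standard Gaussian vectors in $\mathbb R^{n+1}$. For $1\le\alpha\le N$, set
$$(h^\alpha,\gamma^\alpha)=\sqrt t\,z^0+\sqrt{1-t}\,z^\alpha\in\mathbb R^n\times\mathbb R.$$
Put $s=\sqrt{(1-t^2)/2}$.

**Lemma 3.1.** *(Weak duality) We have*

$$\mathbb E\nu\ge s\,m_N+\mathbb E\min_{\alpha,\ x\in K}\Big[F(x)+x^Th^\alpha+\gamma^\alpha\sqrt{1-\|x\|^2}\Big].\tag{3-8}$$

*In particular, $\mathbb E\nu\ge\nu^a-1$.*

**Proof** Put $\tilde x=(x,\sqrt{1-\|x\|^2})$, and extend $W$ to a GOE matrix $\tilde W$ of order $n+1$. Let $\omega_\alpha$ be further independent standard normals. Consider
$$Y_{x,\alpha}=F(x)+\tfrac12\tilde x^T\tilde W\tilde x+s\omega_\alpha,\qquad Y'_{x,\alpha}=F(x)+\tilde x^T(h^\alpha,\gamma^\alpha).$$
The new entries of $\tilde W$ are centered, so Jensen's inequality gives $\mathbb E\min Y\le\mathbb E\nu-s\,m_N$.

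Take two indices $(x,\alpha)$ and $(x',\alpha')$. Let $R=\tilde x^T\tilde x'$, and let $q=1$ if $\alpha=\alpha'$ and $q=t$ otherwise. The increments of $Y$ and $Y'$ have variances $2-R^2-q^2$ and $2-2qR$. The second exceeds the first by $(R-q)^2$. So (G2) gives (3-8).

For the last claim, take $N=1$ and use $\mathbb E|\gamma^1|\le1$. □

When $\Gamma>0$, a large $N$ gives a better bound. To see this, we need a deviation estimate with the exact variance in its leading term.

**Lemma 3.2.** *For all $\lambda,\theta>0$,*
$$\mathbb E\min_\alpha U_\lambda(h^\alpha)\ge\mathbb EU_\lambda(g)-\frac{\ln N}\theta-\frac\theta2\int_t^1\tilde\psi_\lambda(\rho)\,d\rho-\frac{\theta^2}\lambda.$$

**Proof** Condition on $z^0$, and let $z$ consist of its first $n$ coordinates. Define
$$\phi(g)=U_\lambda(\sqrt t\,z+\sqrt{1-t}\,g),\qquad H(g)=\int_0^1\nabla\phi(g)^T\,\mathbb E_{g'}\nabla\phi(g^\rho)\,d\rho.$$
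The gradient $\nabla\phi$ has norm at most $1$ and is $1/\lambda$-Lipschitz. Thus $|H|\le1$, and $H$ is $2/\lambda$-Lipschitz.

For $a>0$, let $\Lambda(a)=\ln\mathbb Ee^{-a(\phi-\mathbb E\phi)}\ge0$. Write $\mathbb E^a$ for expectation under the density proportional to $e^{-a\phi}$. By (G3), $\Lambda'(a)=a\,\mathbb E^aH$. The relative entropy of this density is therefore $a\Lambda'(a)-\Lambda(a)\le a^2$. The variational inequality for entropy and (G1) give
$$a\lambda\,(\mathbb E^aH-\mathbb EH)\le a^2+\ln\mathbb Ee^{a\lambda(H-\mathbb EH)}\le3a^2.$$
Integrating $\Lambda'$, we obtain $\Lambda(\theta)\le\frac{\theta^2}2\mathbb EH+\theta^3/\lambda$.

By Jensen's inequality, the expected minimum of $N$ copies of $\phi$ is at least $\mathbb E\phi-(\ln N+\Lambda(\theta))/\theta$. Now average over $z^0$. The average of $\mathbb EH$ is
$$(1-t)\int_0^1\tilde\psi_\lambda(t+(1-t)\rho)\,d\rho=\int_t^1\tilde\psi_\lambda(\rho)\,d\rho.\qquad\square$$

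**Lemma 3.3.** *Under the interior condition, $\mathbb E\nu\ge\nu^a+\bar\lambda\Gamma^4/384-C$.*

**Proof** We omit the subscript $\bar\lambda$. By Lemma 3.1, we may assume $\bar\lambda\Gamma^4\ge64$.

Let $\rho^*$ attain the maximum in (2-7), and choose $t=\psi(\rho^*)=\rho^*-\Gamma$. On $[t,\rho^*]$, monotonicity gives $\rho-\psi(\rho)\ge\rho-t$. On $[\rho^*,1]$, concavity gives $\rho-\psi(\rho)\ge0$. By Lemma 2.2(iii),
$$S:=s^2-\int_t^1\tilde\psi(\rho)\,d\rho=\int_t^1[\rho-\tilde\psi(\rho)]\,d\rho\ge\frac{\Gamma^2}2-\frac2{\sqrt{\bar\lambda}}\ge\frac{\Gamma^2}4.$$
Take $\theta=S\bar\lambda/6\ge1$ and $N=\lceil e^{\theta^2s^2/2}\rceil$. Then $\ln N\le\theta^2s^2/2+1$ and $s\,m_N\ge\theta s^2-C$.

The bracket in (3-8) is at least
$$U(h^\alpha)+\tfrac{\bar\lambda}2(1-\|x\|^2)+\gamma^\alpha\sqrt{1-\|x\|^2}\ \ge\ U(h^\alpha)-\frac{(\gamma^\alpha)^2}{2\bar\lambda}.$$
Since $\mathbb Ee^{(\gamma^\alpha)^2/4}=\sqrt2$, we have $\mathbb E\max_\alpha(\gamma^\alpha)^2\le4\ln N+2\le\theta^2+6$. Lemmas 2.1(iii) and 2.2(iii) give $\mathbb EU(g)\ge\nu^a-\frac12$.

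Inserting these bounds and Lemma 3.2 into (3-8) yields
$$\mathbb E\nu\ge\nu^a+\frac{\theta S}2-\frac{3\theta^2}{2\bar\lambda}-C=\nu^a+\frac{S^2\bar\lambda}{24}-C.\qquad\square$$

## §4 A Computational Method

We now construct a feasible point whose value approaches $\nu^a$ when the defect is small. On the span of the iterates, $\frac12x^TWx$ will be close to $x^T\mathcal Gx$ for a linear map $\mathcal G$ with Gaussian columns. We look for an approximate solution of $x=x(\mathcal Gx)$. At such a point, $P(x)$ is close to the optimal value of (2-4) with a Gaussian linear term.

### §4.1 An Iterative Scheme

The scheme has one parameter, $\beta\in(0,\frac12]$. It uses standard Gaussian vectors $z_0,z_1,\dots$ in $\mathbb R^n$, independent of each other and of $W$.

**STEP 0** Set $T=\lceil\beta^{-1}\ln\beta^{-1}\rceil+2$, $\kappa=\beta^2/\sqrt T$, $h_0=g_0=z_0$ and $k=1$.

**STEP 1** Solve (2-4) to obtain $x_k=x(h_{k-1})$.

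**STEP 2** Let $u_k$ be the normalized component of $x_k$ orthogonal to $u_1,\dots,u_{k-1}$, with $u_k=0$ if this component vanishes. Put $\Pi_k=\sum_{j\le k}u_ju_j^T$. If $u_k=0$, set $g_k=z_k$. Otherwise set
$$g_k=(I-\Pi_k)Wu_k+\Pi_kz_k.$$

**STEP 3** For $1\le j\le k$, obtain $\eta_{kj}$ by rounding $\sqrt{1-\beta}\,u_j^Tx_k$ towards zero to a multiple of $\kappa$. Set
$$\eta_{k0}=\Big(1-\sum_{j=1}^k\eta_{kj}^2\Big)^{1/2},\qquad h_k=\sum_{j=0}^k\eta_{kj}g_j.$$

**STEP 4** If $k<T$, increase $k$ by one and return to STEP 1. Otherwise output $\hat x=x_T$.

Every iterate is feasible. The work consists of $T$ convex subproblems, which we take to be solved exactly, and $O(Tn^2+T^2n)$ real arithmetic operations. No multiplier has to be computed.

### §4.2 The Error of the Scheme

Let $G=[g_0,\dots,g_T]$. Let $\eta_k\in\mathbb R^{T+1}$ be the unit vector from STEP 3, padded with zeros, and let $\eta_0=(1,0,\dots,0)^T$. Then $h_k=G\eta_k$. Put
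$$\xi_k=(0,u_1^Tx_k,\dots,u_T^Tx_k)^T,$$
so that $\xi_k^T\xi_l=x_k^Tx_l$.

**Lemma 4.1.** *The entries of $G$ are independent standard normals. Moreover,*
$$\mathbb E\,\big|\tfrac12\hat x^TW\hat x-\hat x^TG\xi_T\big|\le2T.$$

**Proof** Let $\mathcal F_k$ be generated by $z_0,\dots,z_k$ and $Wu_1,\dots,Wu_k$. The vector $u_k$ is $\mathcal F_{k-1}$-measurable.

Assume inductively that, given $\mathcal F_{k-1}$, the compression of $W$ to $\ker\Pi_{k-1}$ is a GOE matrix. If $u_k\ne0$, orthogonal invariance shows that the following are conditionally independent:

- the scalar $u_k^TWu_k\sim N(0,2)$;
- the vector $(I-\Pi_k)Wu_k\sim N(0,I-\Pi_k)$;
- the compression of $W$ to $\ker\Pi_k$, which is again GOE.

The remaining part $\Pi_{k-1}Wu_k$ is already known, by symmetry of $W$. So the induction continues, and $g_k$ is standard Gaussian given $\mathcal F_{k-1}$. Both conclusions are immediate if $u_k=0$.

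Write $\hat x=\sum_jp_ju_j$ with $p_j=u_j^T\hat x$. For $u_j\ne0$, we have $u_i^Tg_j=u_i^TWu_j$ when $i>j$, and $u_i^Tg_j=u_i^Tz_j$ when $i\le j$. Hence
$$\hat x^TG\xi_T-\tfrac12\hat x^TW\hat x=\sum_{i\le j}p_ip_j\,u_i^Tz_j-\tfrac12\sum_jp_j^2\,u_j^TWu_j.$$
Here $\|p\|\le1$, and $\mathbb E(u_i^Tz_j)^2\le1$ for $i\le j$. By Cauchy–Schwarz, the expected absolute value is at most $\sqrt{T(T+1)/2}+\sqrt{T/2}\le2T$. □

The vectors $\eta_k$ depend on $G$, so the remaining estimates must be uniform in $\eta$.

**Lemma 4.2.** *If $\lambda\ge\beta^{-5}$ and $\varepsilon_\lambda\ge0$, then*
$$\mathbb E\,(1-\eta_{T-1}^T\xi_T)\le C\Big(\beta+\frac{\Gamma_\lambda+\sqrt{\varepsilon_\lambda}}\beta\Big).$$

**Proof** Let $\mathcal N$ be the set of unit vectors in $\mathbb R^{T+1}$ whose coordinate $0$ is nonnegative and whose other coordinates are multiples of $\kappa$. It contains every $\eta_k$, and
$$\ln|\mathcal N|\le T\ln(1+2/\kappa)\le C\beta^{-2}.$$
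For $\eta,\eta'\in\mathcal N$, the function $G\mapsto y_\lambda(G\eta)^Ty_\lambda(G\eta')$ is $2/\lambda$-Lipschitz and has mean $\tilde\psi_\lambda(\eta^T\eta')$. Let $M$ be its largest deviation from the mean over all pairs. By (G1), $\mathbb EM\le C/(\beta\lambda)\le C\beta^4$.

Lemmas 2.1(iii) and 2.2(iii) give
$$\|x(G\eta)-y_\lambda(G\eta)\|^2\le\varepsilon_\lambda+\lambda^{-1}+M\qquad(\eta\in\mathcal N).$$
Using Lemma 2.2(i) and (iii), we conclude that

$$x(G\eta)^Tx(G\eta')\ge\eta^T\eta'-D\qquad(\eta,\eta'\in\mathcal N),\tag{4-9}$$

where
$$D=\Gamma_\lambda+2\lambda^{-1/2}+M+2\sqrt{\varepsilon_\lambda+\lambda^{-1}+M}.$$
Its mean satisfies $\mathbb ED\le\Gamma_\lambda+2\sqrt{\varepsilon_\lambda}+C\beta^2$.

Put $q_k=\eta_{k-1}^T\eta_k$. Then $q_1\ge0$, and (4-9) gives $x_k^Tx_{k+1}\ge q_k-D$. In STEP 3 we have $\eta_{k0}\ge\sqrt\beta$, and the rounding error has norm at most $\beta^2$. Therefore
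$$q_{k+1}\ge\beta+(1-\beta)\,x_k^Tx_{k+1}-2\beta^2,$$
and so
$$1-q_{k+1}\le(1-\beta)(1-q_k)+D+2\beta^2.$$
Since $(1-\beta)^{T-2}\le\beta$, it follows that $1-q_{T-1}\le3\beta+D/\beta$. Finally,
$$\eta_{T-1}^T\xi_T\ge\sqrt{1-\beta}\,x_{T-1}^Tx_T-\beta^2\ge1-5\beta-2D/\beta.\qquad\square$$

**Theorem 4.3.** *For any $\lambda\ge\beta^{-5}$ with $\varepsilon_\lambda\ge0$, the output of the scheme satisfies*

$$\mathbb EP(\hat x)\le\nu^a+Cw\Big(\beta+\frac{\Gamma_\lambda+\sqrt{\varepsilon_\lambda}}\beta\Big)+C\beta^{-2}.\tag{4-10}$$

**Proof** Let $v(a)=\mathbb EV(ag)$. This function is even, concave and $w$-Lipschitz. In particular, it is nonincreasing for $a\ge0$. Put
$$M'=\sup_{\|\zeta\|\le3}|V(G\zeta)-v(\|\zeta\|)|.$$

For fixed $\zeta$ in this ball, $V(G\zeta)$ is $3$-Lipschitz in $G$ and has mean $v(\|\zeta\|)$. For fixed $G$, its Lipschitz constant in $\zeta$ is at most $\sum_j\max_{x\in K}|g_j^Tx|$. The mean of this sum is at most $(T+1)(2w+1)$. The ball has a net of mesh $\beta/(T+1)$ whose cardinality has logarithm at most $C\beta^{-2}$. So (G1) gives
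$$\mathbb EM'\le C(\beta w+\beta^{-1}).$$

Write $\eta=\eta_{T-1}$ and $\xi=\xi_T$. Since $\hat x=x(G\eta)$,
$$\begin{aligned}F(\hat x)+\hat x^TG\xi&=2V(G\eta)-\big[F(\hat x)+\hat x^TG(2\eta-\xi)\big]\\&\le2V(G\eta)-V(G(2\eta-\xi))\\&\le2v(1)-v(\|2\eta-\xi\|)+3M'.\end{aligned}$$
Now $\|2\eta-\xi\|^2\le1+4(1-\eta^T\xi)$, so $\|2\eta-\xi\|\le1+2(1-\eta^T\xi)$. The right side above is thus at most
$$\nu^a+2w(1-\eta^T\xi)+3M'.$$
Take expectations and apply Lemmas 4.1 and 4.2. □

## §5 Asymptotic Strong Duality and Its Conditions

We first decide when the averaged dual is exact.

**Theorem 5.1.** *(Exactness of the averaged dual) Assume the model (1-3) and the interior condition (2-6).*

*(i) For $\bar\lambda^{-1/5}\le\beta\le\frac12$,*
$$\frac{\bar\lambda\Gamma^4}{384}-C\ \le\ \mathbb E\nu-\nu^a\ \le\ \mathbb EP(\hat x)-\nu^a\ \le\ Cw\Big(\beta+\frac\Gamma\beta\Big)+C\beta^{-2}.$$

*(ii) Consider instances with $n\to\infty$ and $\bar\lambda\ge c\sqrt n$ for a fixed $c>0$. Then*
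$$\mathbb E\nu-\bar P^d(\bar\lambda)=o(\sqrt n)\quad\Longleftrightarrow\quad\Gamma\to0.$$
*In that case the scheme with $\beta=\max\{\Gamma^{1/2},(c\sqrt n)^{-1/5}\}$ gives $\mathbb E[P(\hat x)-\nu]=o(\sqrt n)$. If $\Gamma=0$, this error is $O(n^{2/5})$ and $T=O(n^{1/10}\ln n)$.*

*(iii) We have $\Gamma=0$ whenever $\chi_{\bar\lambda}\le\bar\lambda$, and in particular whenever $\bar\lambda\ge\sqrt n$. If $\bar x=x_{\bar\lambda}(g)$ has multiplier $\bar\sigma$ for $Ax\le b$, the condition $\chi_{\bar\lambda}\le\bar\lambda$ is equivalent to*

$$\mathbb E\,[\bar x^TQ_0\bar x+f^T\bar x+b^T\bar\sigma]\le0.\tag{5-11}$$

**Proof** Part (i) combines Lemma 3.3 and Theorem 4.3, since $\varepsilon_{\bar\lambda}=0$.

In (ii), Lemma 2.3 gives $\nu^a=\bar P^d(\bar\lambda)+O(n^{1/4})$. The claims then follow from (i) and $w\le\sqrt n$.

The first sentence of (iii) is Lemma 2.2(ii). For the second, multiply the KKT equation $(Q_0+\bar\lambda I)\bar x+f+g+A^T\bar\sigma=0$ by $\bar x^T$. Complementarity shows that the left side of (5-11) equals $\chi_{\bar\lambda}-\bar\lambda$. □

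For homogeneous problems, the interior condition and stability hold automatically. Recall that the statistical dimension of a closed convex cone $\Omega$ is $\delta=\mathbb E\|\operatorname{Proj}_\Omega g\|^2$ [23].

**Theorem 5.2.** *(Cones) Let $Q_0=0$ and $f=0$. Let $\Omega$ be a closed convex set that meets the open unit ball and satisfies $t\Omega\subseteq\Omega$ for all $t\ge1$. The last property holds for every polyhedron with $b\le0$.*

*(i) We have $-w-1\le\mathbb E\nu\le-w+Cw^{4/5}$. If $w\ge32$, the same upper bound holds for $\mathbb EP(\hat x)$ with $\beta=w^{-1/5}$.*

*(ii) If $\Omega\ne\{0\}$ is a closed convex cone, then*

$$\mathbb E\min_{x\in\Omega,\ \|x\|=1}x^TWx=-2\sqrt\delta+O(\delta^{2/5}),\tag{5-12}$$

*with an absolute implied constant.*

**Proof** Here $\nu^a=-w$, so the lower bound in (i) is Lemma 3.1. Evaluating $P$ at a fixed feasible point gives $\mathbb E\nu\le0$. This settles the case $w<32$.

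Let $w\ge32$. Then $\Omega$ contains some $d\ne0$, and $d$ is a recession direction. Optimality gives $(g+\lambda x_\lambda(g))^Td\ge0$, so $\mathbb E\|x_\lambda(g)\|^2\to\infty$ as $\lambda\to0$. Since $x_\lambda(g)=\operatorname{Proj}_\Omega(-g/\lambda)$, this expectation is continuous in $\lambda$. It tends to $\operatorname{dist}(0,\Omega)^2<1$ as $\lambda\to\infty$. Hence (2-6) holds.

The point $\bar x=x_{\bar\lambda}(g)$ can be scaled up within $\Omega$, so $(g+\bar\lambda\bar x)^T\bar x\ge0$. Taking expectations gives $\chi_{\bar\lambda}\le\bar\lambda$, and therefore $\Gamma=0$. Moreover,
$$w=-\nu^a\le-\bar P^d(\bar\lambda)=\chi_{\bar\lambda}\le\bar\lambda.$$
So Theorem 5.1(i) applies with $\beta=w^{-1/5}$, which proves (i).

For a nonzero cone, $w=\mathbb E\|\operatorname{Proj}_\Omega g\|$ and $\delta\ge\frac12$. By (G1), $\delta-1\le w^2\le\delta$. The minimum in (5-12) lies between $2\nu$ and $2\nu+(d^TWd)_+$ for any fixed unit vector $d\in\Omega$. Thus (ii) follows from (i). □

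We now return to the ordinary canonical dual (1-2). Let $Q_0=0$ and $r_0=\operatorname{dist}(0,\Omega)<1$. Define

$$\nu^a(r)=\mathbb E\min_{x\in\Omega,\ \|x\|\le r}(f+rg)^Tx,\qquad\nu^c=\inf_{r_0<r\le1}\big[\nu^a(r)-\sqrt n\,(1-r^2)\big].\tag{5-13}$$

Put $\Xi=\nu^a-\nu^c\ge0$. These quantities involve only averages of convex programs.

**Theorem 5.3.** *(The canonical duality gap) Let $Q_0=0$, let $f$ be arbitrary, and let $\Omega$ be any polyhedron meeting the open unit ball. Then $|\mathbb E\nu^d-\nu^c|\le Cn^{2/5}$, and*

$$\Xi-Cn^{2/5}\ \le\ \mathbb E(\nu-\nu^d)\ \le\ \Xi+C\sqrt n\,\Big(\frac\Xi{\sqrt n}+n^{-1/10}\Big)^{1/8}.\tag{5-14}$$

*In particular, the expected gap is $o(\sqrt n)$ if and only if $\Xi=o(\sqrt n)$. The interior condition is not assumed.*

**Proof** Put $\ell=\sqrt n$ and $\lambda_1=\max\{0,-\lambda_{\min}(W)\}$. Maximizing (1-2) over $\sigma$ gives the minimum of the Lagrangian over $\Omega$. Convex duality under Slater's condition then gives the known formula (compare [6])
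$$\nu^d=\min_{x\in K}\ P(x)+\tfrac{\lambda_1}2(\|x\|^2-1).$$
Theorem 5.2 for $\mathbb R^n$, together with (G1), gives $\mathbb E|\lambda_1/2-\ell|\le Cn^{2/5}$. So we may replace $\nu^d$ by
$$\nu^*=\min_{x\in K}\ P(x)+\ell(\|x\|^2-1).$$

Let $\nu(r)$ be the value of $(\mathcal P)$ with a ball of radius $r$. For $r>0$, the numbers $\nu(r)$ and $\nu^a(r)$ are $r^2$ times the corresponding values for the data $(f/r,\Omega/r)$. This rescaled instance satisfies (2-6) at $\lambda$ exactly when $\mathbb E\|x_\lambda(rg)\|^2=r^2$. If this happens for some $\lambda\ge\ell$, Theorem 5.1 with $\beta=n^{-1/10}$ gives

$$\mathbb E\nu(r)\le\nu^a(r)+Cn^{2/5}.\tag{5-15}$$

For bounded $n$ this is trivial, because $|\mathbb E\nu(r)-\nu^a(r)|\le C\sqrt n$ always holds.

*Lower bound for $\mathbb E\nu^*$.* Consider the radii $r>r_0$ with $r^2\in\{1/n,2/n,\dots,1\}$. Every $x\in K$ has such a radius with $\|x\|^2\le r^2\le\|x\|^2+1/n$. Hence
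$$\nu^*\ge\min_r\,[\nu(r)+\ell(r^2-1)]-1.$$
Lemma 3.1 and (G1) give

$$\mathbb E\nu^*\ge\nu^c-C\sqrt{\ln2n}.\tag{5-16}$$

*Upper bound for $\mathbb E\nu^*$.* We always have $\nu^*\le\nu(r)+\ell(r^2-1)$. Define the continuous function
$$e(r)=\mathbb E\|x_\ell(rg)\|^2-r^2,$$
and fix $r\in(r_0,1]$.

Suppose first that $e(r)\ge0$. As $\lambda\to\infty$, $\mathbb E\|x_\lambda(rg)\|^2$ tends to $r_0^2<r^2$. So it equals $r^2$ for some $\lambda\ge\ell$, and (5-15) gives

$$\mathbb E\nu^*\le\nu^a(r)+\ell(r^2-1)+Cn^{2/5}.\tag{5-17}$$

Suppose next that $e(r)<0$. Since $e(0)\ge0$, there is $r_1\in[0,r)$ with $e(r_1)=0$. Consider the Moreau envelope
$$\Psi(h)=\min_{x\in\Omega}\ f^Tx+\tfrac\ell2\|x+h/\ell\|^2,\qquad\Theta(r)=\mathbb E\Psi(rg).$$
Because $\ell^2=n$,
$$\Theta(r)-\ell r^2=\mathbb E\min_{x\in\Omega}\big[(f+rg)^Tx+\tfrac\ell2(\|x\|^2-r^2)\big]\le\nu^a(r).$$

We claim that

$$\mathbb E\nu^*\le\Theta(r_1)-\ell+Cn^{2/5}.\tag{5-18}$$

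If $r_1>0$, the ball of radius $r_1$ contains $\mathbb Ex_\ell(r_1g)\in\Omega$, and the rescaled instance satisfies (2-6) at $\ell$. So (5-18) follows from (5-15) and Lemma 2.3. If $r_1=0$, then $x_\ell(0)=0$. Hence $\Theta(0)=0$ and $\nu^*\le-\ell$, which again gives (5-18).

The function $\Psi$ is convex, and its gradient $x_\ell(h)+h/\ell$ is $1/\ell$-Lipschitz. Therefore
$$\Psi(h')-\Psi(h)-\nabla\Psi(h)^T(h'-h)\ge\tfrac\ell2\|\nabla\Psi(h')-\nabla\Psi(h)\|^2.$$
Take $h=r_1g$ and $h'=h+\sqrt{r^2-r_1^2}\,g'$. The linear term has mean zero, and $\mathbb E\|x_\ell(h)-(h'-h)/\ell\|^2=r^2$. The triangle inequality in $L^2$ gives

$$\Theta(r)-\Theta(r_1)\ge\tfrac\ell2\Big(r-\sqrt{\mathbb E\|x_\ell(rg)\|^2}\Big)^2\ge0.\tag{5-19}$$

Thus (5-17) holds in this case too. Taking the infimum over $r$ and using (5-16) proves $|\mathbb E\nu^d-\nu^c|\le Cn^{2/5}$.

*The gap.* We now know that
$$\mathbb E(\nu-\nu^d)=\Xi+(\mathbb E\nu-\nu^a)+O(n^{2/5}).$$
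Lemma 3.1 gives the left side of (5-14). If $e(1)\ge0$, then (5-15) gives the right side.

Let $e(1)<0$, and put $\omega=\Xi/\ell+n^{-1/10}$. By (5-16), (5-18) and $\Theta(1)-\ell\le\nu^a$, we have $\Theta(1)-\Theta(r_1)\le C\ell\omega$. Then (5-19) shows that $0<\varepsilon_\ell\le C\omega^{1/2}$. Lemma 2.2(ii) gives $\Gamma_\ell=\varepsilon_\ell$.

If $\omega^{1/8}\le\frac12$, Theorem 4.3 with $\lambda=\ell$ and $\beta=\omega^{1/8}$ yields $\mathbb E\nu-\nu^a\le C\ell\omega^{1/8}$. Otherwise this bound is trivial. □

## §6 Examples

In all the examples, $Q_0=0$.

**Example 6.1.** Let $f=0$ and $b=0$, with $A$ arbitrary. Here $\nu^a(r)=-r^2w$, so $\nu^c=-\sqrt n$. Theorems 5.2 and 5.3 give
$$\mathbb E(\nu-\nu^d)=\sqrt n-\sqrt\delta+O(n^{2/5}).$$
So the canonical dual is asymptotically exact if and only if $\delta/n\to1$. The scheme is asymptotically optimal, in relative error, whenever $\delta\to\infty$. For the orthant, $\delta=n/2$, and (5-12) recovers the value $-\sqrt{2n}$ from [9].

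**Example 6.2.** Let $f=0$ and $\Omega=\{x\mid x_1\le\dots\le x_n\}$. This cone has $\delta=1+\frac12+\dots+\frac1n$ [23]. Hence $\mathbb E\nu\sim-\sqrt{\ln n}$, while $\mathbb E\nu^d\sim-\sqrt n$. The scheme attains the first value asymptotically. This uses the fact that the error in Theorem 5.2 does not depend on $n$.

**Example 6.3.** Let $\Omega=\{x\mid x\ge0\}$ and $f=-\tau(1,\dots,1)^T$, with $\tau$ fixed. Let $\Phi$ and $\varphi$ be the normal distribution function and density, and put
$$M(\tau)=(1+\tau^2)\Phi(\tau)+\tau\varphi(\tau).$$
Then $M'>0$ and $M-\Phi=\tau M'/2$.

The coordinates of $x_\lambda(g)$ are $(\tau-g_i)_+/\lambda$. Thus $\bar\lambda=\sqrt{nM(\tau)}$, and $\psi_{\bar\lambda}$ does not depend on $n$. Also
$$\psi_{\bar\lambda}'(1)=\chi_{\bar\lambda}/\bar\lambda=\Phi(\tau)/M(\tau).$$
So $\Gamma=0$ for $\tau\ge0$, and $\Gamma$ is a positive constant for $\tau<0$.

Next, $\nu^a(r)+\sqrt n\,r^2=\sqrt n\,k(r)+O(1)$, where $k(r)=r^2(1-\sqrt{M(\tau/r)})$. Differentiation gives
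$$k'(r)=\frac r{\sqrt M}\Big[1-\Phi-(\sqrt M-1)^2\Big],$$
with $M$ and $\Phi$ evaluated at $\tau/r$. For $\tau\ge0$, this has the sign of $1+\sqrt{1-\Phi}-\sqrt M$. That function is strictly decreasing in its argument and has one zero, $\tau^*\approx1.01$. We obtain three regimes.

| Range of $\tau$ | $\mathbb E(\nu-\nu^d)$ | $\mathbb E\nu-\nu^a$ |
|---|---|---|
| $\tau\ge\tau^*$ | $o(\sqrt n)$ | $O(n^{2/5})$, attained by the scheme |
| $0\le\tau<\tau^*$ | of order $\sqrt n$ | $O(n^{2/5})$, attained by the scheme |
| $\tau<0$ | of order $\sqrt n$ | of order $\sqrt n$ |

**Example 6.4.** Let $f=0$ and $\Omega=[-n^{-1/2},n^{-1/2}]^n$. The ball is redundant and the interior condition fails, so Theorem 5.1 does not apply. Theorem 5.3 still does. We have $\nu^a=-\sqrt{2n/\pi}$ and $\nu^c=-\sqrt n$. The expected gap is therefore at least $(1-\sqrt{2/\pi})\sqrt n-Cn^{2/5}$.

## §7 Conclusions

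For a Gaussian Hessian, we have characterized the polyhedra and linear terms for which the canonical dual is exact up to $o(\sqrt n)$, assuming only that the polyhedron meets the open ball. The averaged dual remains exact on a larger class, which includes all homogeneous conic problems. Under the interior condition with $\bar\lambda\ge c\sqrt n$, its exactness is equivalent to a vanishing stability defect, and its value is then reached by convex subproblems.

These results are statements about the random model (1-3). In particular, $\nu^a$ is not a certificate for an individual matrix $Q$. When $\Gamma$ stays positive, we show that the averaged dual fails, but we do not determine the optimal value. Further questions include that unstable regime, non-Gaussian perturbations, and an indefinite quadratic constraint as allowed in [1].
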